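# Rapid Local Stabilization of a Shockwave in the ARZ Traffic Model by Static Pointwise Feedback: *Two Controls Are Necessary and Sufficient*

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local exponential stabilization, in $H^2$ norm, of a steady shock between free and congested traffic in the nonlinear Aw–Rascle–Zhang (ARZ) model with a $C^3$ pressure. The boundary feedback is a static $C^2$ function of the shock position, the traces at the shock and at the outlet, and the readings of $N$ fixed detectors. We prove that two controls give any prescribed decay rate if enough detectors are suitably placed. With one control the rate is bounded independently of $N$. Under a nondegeneracy condition, met by convex and power-law pressures, the best rate with two controls is $\tau^{-1}\log N+O(\log\log N)$, where $\tau$ is the shortest travel time from the boundary to the shock. When only the outlet is controlled, we find the supremum of the rates exactly, with explicit gains. Our upper bound also shows that the detector-free three-control laws of Cao, Diagne, Shang and Yu cannot give the arbitrary decay rate stated for them.

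## I. Introduction

Second-order traffic models add an equation for the velocity to the conservation of vehicles. The ARZ model [2], [3] is

$$
\partial_t\rho+\partial_x\big(z-\rho p(\rho)\big)=0,\qquad 
\partial_tz+\partial_x\Big(\frac{z^2}{\rho}-zp(\rho)\Big)=0, \tag{1}
$$

with density $\rho$, pressure $p$, velocity $v$ and generalized momentum $z=\rho(v+p(\rho))$. The tail of a queue is a shock of (1), and we want to hold it at a given place by acting at the ends of the road.

Bastin, Coron, Hayat and Shang extended the Lyapunov method [4] to steady shocks of the Burgers and Saint-Venant equations [5], [6]. Perrollaz [7] stabilized scalar shocks among entropy solutions, by means of a delay equation for the shock position. Full-state feedback was used by Yu et al. [8] for the first-order traffic model, and recently by Amirat et al. [9] for a linearized sedimentation model.

For the ARZ model, Zhang et al. [10] gave matrix inequalities for four controls and a linear pressure. The closest work is that of Cao, Diagne, Shang and Yu [1], whose setting we adopt. They treat general pressures, and they state that three controls, depending statically on the shock position and on the traces at the shock and at the outlet, give an arbitrary decay rate.

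We go beyond [1] in three respects. All the results are local, concern static pointwise feedback, and assume $p\in C^3$.

Firstly, we obtain an arbitrary decay rate with **two** controls, the inlet velocity being left at its steady value. We also prove that one control is never enough.

Secondly, we determine the measurements that this requires. Our laws use fixed detectors, and these cannot be avoided: without them the rate is bounded even with three controls. Thus **the arbitrary-rate statement of [1] is incorrect** (Remark 1). Under a nondegeneracy condition, the least number of detectors giving the rate $\gamma$ with two controls is $e^{\gamma\tau}$, up to powers of $\gamma$.

Thirdly, when only the outlet is controlled, we give explicit gains that no choice of detectors can improve.

For quasilinear hyperbolic systems, stability of the linearization does not imply nonlinear stability (Coron and Nguyen [11]). We overcome this by using the linear degeneracy of (1). If the inlet velocity is constant, then after a finite time $z/\rho$ crosses the free region at an exactly constant speed. The road can then store the state of a high-order controller without distortion.

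Several tools come from elsewhere. Writing a characteristic function as an exponential is classical in strong stabilization [12], and so is the replacement of derivatives by delayed differences [13]. Functions omitting two values are used to obstruct stabilization in [14], [15]. Our outlet gains produce a triple characteristic root, whose dominance is a case of [16]. Its optimality within a two-gain family is studied in [17].

Section II states the problem and the results. Section III proves well-posedness, Section IV proves stability, and Section V proves the upper bounds. Section VI concludes.

## II. Problem statement

The road is $[0,L]$. The pressure is continuous on $[0,\infty)$, with $p(0)=0$, $p'>0$ and $\rho p(\rho)$ strictly convex. We take $p\in C^3((0,\infty))$, one derivative more than in [1], so that the characteristic speeds are $C^2$, as the $H^2$ estimates require.

Set $w=z/\rho=v+p(\rho)$. Away from the shock $x_s(t)$, system (1) reads

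$$
\partial_tv+(v-\rho p'(\rho))\partial_xv=0,\qquad \partial_tw+v\,\partial_xw=0 .
$$

The steady state is $(\rho_f^*,v_f^*)$ on $[0,x_s^*)$ and $(\rho_c^*,v_c^*)$ on $(x_s^*,L]$, where $0<x_s^*<L$ and $0<\rho_f^*<\rho_c^*$. The two states have the same flux $\rho v$ and the same value $w^*$ of $w$. The first is free and the second congested, which means that

$$
\lambda_1=v_f^*-\rho_f^*p'(\rho_f^*),\quad \lambda_2=v_f^*,\quad \lambda_3=\rho_c^*p'(\rho_c^*)-v_c^*,\quad \lambda_4=v_c^*
$$

are positive. We use the deviations

$$
y=x_s-x_s^*,\qquad (u_1,u_2)=(v-v_f^*,\,w-w^*)\ \text{ for }x<x_s,\qquad (u_3,u_4)=(v-v_c^*,\,w-w^*)\ \text{ for }x>x_s .
$$

Near the steady state the mass flux through the shock is nonzero. The Rankine–Hugoniot conditions are therefore equivalent to

$$
u_4(t,x_s)=u_2(t,x_s),\qquad \dot y=\frac{[\rho v]_-^+}{[\rho]_-^+}=:\sigma(u_1,u_2,u_3)\big|_{(t,x_s)} . \tag{2}
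$$

Since $\rho=p^{-1}(w-v)$, the numbers $\theta_i=\partial_i\sigma(0)$ satisfy

$$
(\rho_c^*-\rho_f^*)\,(\theta_1,\theta_2,\theta_3)=\Big(\frac{\lambda_1}{p'(\rho_f^*)},\ \frac{\lambda_4}{p'(\rho_c^*)}-\frac{\lambda_2}{p'(\rho_f^*)},\ \frac{\lambda_3}{p'(\rho_c^*)}\Big).
$$

Thus $\theta_3>0$. Moreover $\theta_2\ne0$ if and only if

$$
\rho_f^*p'(\rho_f^*)\neq\rho_c^*p'(\rho_c^*). \tag{3}
$$

Condition (3) holds for convex and for power-law pressures. We assume it only where we say so.

The incoming boundary values are $g(t)=(u_1(t,0),u_2(t,0),u_3(t,L))^\top$. A *static pointwise law with $N$ detectors* is a relation

$$
g(t)=G\big(Y(t),u_4(t,L)\big),\qquad G\in C^2,\quad G(0)=0. \tag{4}
$$

Here $Y(t)$ consists of $y(t)$, the traces of $u_1,u_2,u_3$ at the shock, and the deviations of $(v,w)$ at $N$ fixed points of $(0,L)\setminus\{x_s^*\}$.

We say that (4) has *$m$ controls* if $\partial_YG(0)$ has rank at most $m$. This covers $m$ scalar actuators entering the boundary conditions in any direction, with any reflection at the outlet.

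The laws [1, (11)–(12)] are of the form (4) with $N=0$ and $m=3$. Indeed, their outlet condition has derivative $w^*-\lambda_4=p(\rho_c^*)\ne0$ in $\rho$ at fixed $w$, so it can be solved for $u_3(t,L)$.

A *solution* has $x_s\in C^1$ and is continuous in time with values in $H^2$ on each side of the shock. An initial datum is *compatible* if (4), the first relation in (2), and their first time derivatives, computed from the equations, hold at $t=0$. Let

$$
\mathcal E(t)=|y(t)|+\|(u_1,u_2)(t)\|_{H^2(0,x_s(t))}+\|(u_3,u_4)(t)\|_{H^2(x_s(t),L)} .
$$

**Definition 1.** A law *has decay rate* $\gamma>0$ if there are $\delta,C>0$ such that every compatible datum with $\mathcal E(0)\le\delta$ generates a unique global solution, and $\mathcal E(t)\le Ce^{-\gamma t}\mathcal E(0)$ for all $t\ge0$.

This is [1, Definition 1], because $(\rho,z)\mapsto(v,w)$ is a local $C^3$ diffeomorphism.

The results involve the travel times

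$$
\tau_i=\frac{x_s^*}{\lambda_i}\ \ (i=1,2),\qquad \tau_i=\frac{L-x_s^*}{\lambda_i}\ \ (i=3,4),\qquad \tau=\min(\tau_2,\tau_3),\qquad \bar\tau=\sum_{i=1}^4\tau_i .
$$

Note that $\tau_1>\tau_2$. Given $n\ge1$ and $0<h<\tau/n$, put $\xi_j=jh\lambda_2$ and $\xi_j'=L-jh\lambda_3$ for $1\le j\le n$. For $\eta>0$ and real gains $\alpha_j,\beta_j$, consider

$$
g_1=0,\qquad g_2=\eta y+\sum_{j=1}^n\alpha_ju_2(t,\xi_j),\qquad g_3=-\frac1{\eta\theta_3\tau_3}\sum_{j=1}^n\beta_ju_2(t,\xi_j), \tag{5}
$$

and, when (3) holds,

$$
g_1=0,\qquad g_2=\sum_{j=1}^n\alpha_ju_2(t,\xi_j)-\frac1{\eta\theta_2\tau_2}\sum_{j=1}^n\beta_ju_3(t,\xi_j'),\qquad g_3=\eta y. \tag{6}
$$

Both laws have two controls. They use $n$ and $2n$ detectors respectively, and no trace at the shock.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $\gamma>0$ one can choose*

$$
n\le C_0(1+\gamma\tau_3)^2e^{\gamma\tau_3}
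$$

*and $h,\eta,\alpha_j,\beta_j$ so that (5) has decay rate $\gamma$. If (3) holds, the same is true of (6), with $\tau_2$ in place of $\tau_3$.*

**Theorem 2.** *There is an absolute constant $C_1$ such that, if a law (4) with $m\in\{1,2,3\}$ controls and $N\ge0$ detectors has decay rate $\gamma$, then*

$$
e^{\gamma\tau}\le C_1(1+\gamma\tau)\Big((N+3)^{m-1}+\frac{\bar\tau}{\tau}\Big).
$$

Let $\gamma_m(N)$ be the supremum of the decay rates over all laws with $m$ controls and all positions of $N$ detectors. Taking logarithms in the two theorems gives the following.

**Corollary 1.** *We have $\sup_N\gamma_1(N)<\infty$ and $\gamma_3(0)<\infty$, whereas $\gamma_2(N)$ and $\gamma_3(N)$ are of order $\log N$ as $N\to\infty$. If (3) holds, then for large $N$*

$$
\log N-2\log\log N-C\ \le\ \tau\gamma_2(N)\ \le\ \log N+\log\log N+C,
$$

*where $C$ does not depend on $N$.*

**Theorem 3.** *The law*

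$$
g_1=g_2=0,\qquad g_3=-e^{-2}\Big(u_3(t,x_s)+\frac{4\,p'(\rho_c^*)(\rho_c^*-\rho_f^*)}{L-x_s^*}\,y\Big) \tag{7}
$$

*has every decay rate $\gamma<2/\tau_3$. No law (4) with $G_1=G_2=0$ has a decay rate $\gamma>2/\tau_3$, whatever the number of detectors.*

**Remark 1.** Since $\gamma_3(0)<\infty$, Theorem 1 and Remark 2 of [1] cannot both hold. The proof there passes from (55) to (56) by bounding $-\frac\mu2V_1-\mu V_4$ by $-\frac\gamma2(V_1+V_4)$. This step is not justified, because $V_4$ contains a cross term and can be negative.

The failure can also be seen directly. Remark 2 of [1] allows $K=0$, with gains $b_i$ of order $\gamma e^{-\gamma\tau_i}$. These vanish as $\gamma\to\infty$, so the function $\Delta(s)$ in (11) below tends to $s$. It therefore has a zero tending to $0$, and by Lemma 3 the actual decay rate tends to $0$.

## III. Well-posedness of the closed-loop system

Take $\chi\in C_c^\infty(0,L)$ with $\chi(x_s^*)=1$, supported in an interval that contains no detector. The change of variable $x=\xi+y(t)\chi(\xi)$ sends the shock to $\xi=x_s^*$ and leaves the detectors in place. Keeping the names $u_i$, we obtain

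$$
\partial_tu_i+c_i\,\partial_\xi u_i=0,\qquad c_i=\frac{\Lambda_i(u)-\dot y\chi}{1+y\chi'}, \tag{8}
$$

on $(0,x_s^*)$ for $i=1,2$ and on $(x_s^*,L)$ for $i=3,4$.

The speeds $\Lambda_i$ are $C^2$, their values at $0$ are $(c_i^*)=(\lambda_1,\lambda_2,-\lambda_3,\lambda_4)$, and $\Lambda_2=\lambda_2+u_1$. Solutions belong to $C^0_tH^2_\xi\cap C^1_tH^1_\xi$, hence are $C^1$. By (2) and (8), for small $\mathcal E(t)$,

$$
\|c_i(t)-c_i^*\|_{H^2}+\|\partial_tc_i(t)\|_{H^1}\le C\mathcal E(t).
$$

For a function of $t\in(0,T)$ we write $|f|_l^2=\sum_{j\le l}\int_0^Te^{2\gamma t}|f^{(j)}|^2dt$. The next lemma is a form of the usual weighted energy estimate [4].

**Lemma 1.** *Let $\lambda,\ell>0$ and $0\le\gamma<\gamma'$. There are $\varepsilon_0,C>0$, independent of $T$, with the following property. Suppose that $\|c(t)-\lambda\|_{H^2(0,\ell)}+\|c_t(t)\|_{H^1(0,\ell)}\le\varepsilon_0$ for a.e. $t\in(0,T)$. Let $u^0\in H^2(0,\ell)$ and $f\in H^2(0,T)$ satisfy $f(0)=u^0(0)$ and $f'(0)=-c(0,0)u^0_\xi(0)$. Then the problem*

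$$
u_t+cu_\xi=0,\qquad u(0,\cdot)=u^0,\qquad u(\cdot,0)=f
$$

*has a unique solution in $C^0([0,T];H^2)$, and for $l=0,1,2$*

$$
\sup_te^{\gamma t}\|u(t)\|_{H^l}+\|e^{\gamma t}u\|_{L^2(0,T;H^l)}\le C\big(\|u^0\|_{H^l}+|f|_l\big), \tag{9}
$$

$$
\sup_\xi|u(\cdot,\xi)|_l\le C\|u^0\|_{H^l}+e^{\gamma'\ell/\lambda}|f|_l . \tag{10}
$$

*Proof.* Suppose first that $c,u^0,f$ are smooth. The solution given by characteristics is $C^1$. It is smooth on each side of the characteristic issued from the corner, and no energy flows across that curve.

Let $e_l=\sum_{j\le l}\lambda^{2j}(\partial_\xi^ju)^2$. Differentiating the equation gives

$$
\partial_te_l+\partial_\xi(ce_l)=R_l,\qquad \|R_l\|_{L^1}\le C\varepsilon_0\|u\|_{H^l}^2 .
$$

For the term $c_{\xi\xi}u_\xi u_{\xi\xi}$ we used $\|u_\xi\|_\infty\le C\|u\|_{H^2}$. Since $u_t=-cu_\xi$ and $u_{tt}=c^2u_{\xi\xi}+(cc_\xi-c_t)u_\xi$, we also have, pointwise,

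$$
e_l=(1+O(\varepsilon_0))\sum_{j\le l}(\partial_t^ju)^2 .
$$

Fix $\mu\in(\gamma,\gamma')$ and let $\varpi=e^{2\gamma t-2\mu\xi/\lambda}$. For small $\varepsilon_0$,

$$
\partial_t(\varpi e_l)+\partial_\xi(c\varpi e_l)+(\mu-\gamma)\varpi e_l\le\varpi R_l .
$$

Integrating over $(0,t)\times(0,\ell)$ and absorbing $R_l$ gives (9). Integrating over $(0,T)\times(0,\xi)$ and bounding $R_l$ by (9) gives (10), with the factor $(1+C\varepsilon_0)e^{\mu\ell/\lambda}\le e^{\gamma'\ell/\lambda}$.

In general, approximate $c,u^0,f$ by smooth functions, correcting $f$ by affine functions to keep compatibility. The limit satisfies (9)–(10). It is unique because $c$ is Lipschitz. Finally, $u_{\xi\xi}$ solves a transport equation with Lipschitz speed and with $L^2$ source and data, so it is continuous in time with values in $L^2$. ∎

The lemma applies to $u_3$ after reversing $\xi$.

**Proposition 1.** *For every law (4) and every $T>0$ there are $\delta,C>0$ such that each compatible datum with $\mathcal E(0)\le\delta$ generates a unique solution on $[0,T]$, and*

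$$
\sup_{[0,T]}\mathcal E+\|g\|_{H^2(0,T)}\le C\mathcal E(0).
$$

*Proof.* Choose $T_1>0$ so small that a signal of speed at most $2\max\lambda_i$, leaving the inflow end of any $u_i$, reaches neither a detector nor the other end by time $T_1$. For a small fixed $r$, let $\mathcal S$ be the set of pairs $(\bar u,\bar y)$ on $[0,T_1]$ that take the given initial values and satisfy

$$
\|\bar u\|_{L^\infty H^2}+\|\bar u_t\|_{L^\infty H^1}+\|\bar y\|_{W^{1,\infty}}\le r .
$$

This set is complete for the uniform norm.

For $(\bar u,\bar y)\in\mathcal S$, define $\bar c_i$ by (8), with $\bar u,\bar y,\sigma(\bar u(t,x_s^*))$ in place of $u,y,\dot y$. We solve the transport equations with speeds $\bar c_i$, together with (2) and (4), in the following order.

The traces at the detectors and at the outflow ends do not depend on the boundary data. By Lemma 1, applied with affine boundary data, they are $O(\mathcal E(0))$ in $H^2(0,T_1)$. They determine $y$ by (2), and then all the boundary data by (2) and (4). These data are compatible and $O(\mathcal E(0))$ in $H^2(0,T_1)$. Lemma 1 now gives $u\in C^0_tH^2_\xi$, of size $O(\mathcal E(0))$. Hence $(u,y)\in\mathcal S$ when $\delta$ is small.

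The difference of two images solves transport equations with sources $(\bar c_i^{(2)}-\bar c_i^{(1)})\partial_\xi u_i^{(2)}$, where $\|\partial_\xi u_i^{(2)}\|_\infty\le C\mathcal E(0)$. Integrating along characteristics in the same order shows that the map has Lipschitz constant $C\mathcal E(0)<1$ for the uniform norm.

Its fixed point is a solution. Any solution lies in $\mathcal S$ on a short time interval, which gives uniqueness. The state at time $T_1$ is again compatible, so finitely many steps reach $T$. ∎

## IV. Exponential stability of the steady state in $H^2$ norm

### A. The characteristic function

After a finite time, solutions of the linearized system satisfy $u_i(t,\xi)=g_i(t-d_i(\xi))$ for $i\le3$ and $u_4(t,\xi)=g_2(t-d_4(\xi))$, where

$$
d_1=\frac\xi{\lambda_1},\qquad d_2=\frac\xi{\lambda_2},\qquad d_3=\frac{L-\xi}{\lambda_3},\qquad d_4=\tau_2+\frac{\xi-x_s^*}{\lambda_4}.
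$$

On solutions proportional to $e^{st}$, the linearization of (4) becomes $g=by+K(s)g$. Here $b\in\mathbb R^3$, and the entries of $K(s)$ are real combinations of the exponentials $e^{-sd_i(\xi)}$ at the measurement points. All these delays are positive. With $\Theta(s)=(\theta_ie^{-s\tau_i})_{i\le3}$, define

$$
\mathcal M(s)=\begin{pmatrix}s&-\Theta(s)^\top\\-b&I-K(s)\end{pmatrix},\qquad \Delta(s)=\det\mathcal M(s)=sA(s)+B(s), \tag{11}
$$

where $A=\det(I-K)$ and $B=-\Theta^\top\operatorname{adj}(I-K)\,b$. For the laws (5) and (6), $A(s)=1-\sum_j\alpha_je^{-jhs}$.

### B. The nonlinear estimate

**Proposition 2.** *Consider (5), (6), or (7) with $\gamma<2/\tau_3$. Suppose that, for some $c_0>0$,*

$$
|A(s)|\ge c_0,\qquad |\Delta(s)|\ge c_0(1+|s|)\qquad\text{for }\operatorname{Re}s\ge-\gamma . \tag{12}
$$

*Then the law has decay rate $\gamma$.*

*Proof.* Let $T_0=3\tau_1+\tau_3$. Take a solution on $[0,T]$, with $T\ge T_0$, along which $\mathcal E\le\varepsilon$. The constants below do not depend on $T$ or on the small number $\varepsilon$.

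By Proposition 1, $g\in H^2(0,T)$, and on $[0,T_0]$ both $\mathcal E$ and $\|g\|_{H^2}$ are $O(\mathcal E(0))$. Lemma 1, applied to $u_1,u_2,u_3$ and then to $u_4$, gives for $l=0,1,2$

$$
\sup_te^{\gamma t}\|u(t)\|_{H^l}+\|e^{\gamma t}u\|_{L^2H^l}+\sup_{i,\xi}|u_i(\cdot,\xi)|_l\le C\big(\mathcal E(0)+|g|_l\big). \tag{13}
$$

Put $Z_l=|y|_l+|g|_l$.

*Step 1: estimate of $Z_0$.* Extend $g$ by zero to $t<0$, and let $r_i(t,\xi)=u_i(t,\xi)-g_i(t-d_i(\xi))$ for $i\le3$. For $t\ge T_0$, integration along the line of speed $c_i^*$ gives

$$
r_i(t,\xi)=\int_0^{d_i(\xi)}\big((c_i^*-c_i)\partial_\xi u_i\big)(t-t',\xi-c_i^*t')\,dt' .
$$

By the Cauchy–Schwarz inequality and (13), $|r_i(\cdot,\xi)|_0\le C\mathcal E(0)+C\varepsilon Z_1$. The quadratic part of $\sigma$ obeys the same bound. Hence $(y,g)$ solves the linearized delay system on $(0,T)$ with a forcing term $f$, valued in $\mathbb R^4$, such that

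$$
|f|_0\le C\mathcal E(0)+C\varepsilon Z_1 .
$$

Extend $f$ by zero beyond $T$, and continue $(y,g)$ as a solution of this linear system. Its Laplace transform is

$$
\mathcal M(s)^{-1}\big(\hat f(s)+(y(0),0,0,0)^\top\big).
$$

By (12) and Cramer's rule, $\mathcal M^{-1}$ is holomorphic and bounded for $\operatorname{Re}s\ge-\gamma$, and its first column is $O((1+|s|)^{-1})$. The Paley–Wiener theorem yields

$$
Z_0\le C\mathcal E(0)+C\varepsilon Z_1 . \tag{14}
$$

*Step 2: the controls are as regular as $y$.* We claim that

$$
|g|_l\le C\big(\mathcal E(0)+|y|_l\big),\qquad l=1,2. \tag{15}
$$

For (7), choose $\gamma'\in(\gamma,2/\tau_3)$. Then (10) gives

$$
|g_3|_l\le e^{\gamma'\tau_3-2}|g_3|_l+C(\mathcal E(0)+|y|_l),
$$

and (15) follows.

For (5) and (6) we have $g_1=0$ and $c_1\ge\lambda_1/2$, so $u_1\equiv0$ for $t\ge2\tau_1$. From then on $c_2=\lambda_2$ on $[0,\xi_n]$, since $\chi$ vanishes there. The nonlinear solution therefore satisfies the exact identity

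$$
u_2(t,\xi_j)=g_2(t-jh),\qquad t\ge T_0 .
$$

Let $\varphi=g_2-\sum_j\alpha_ju_2(\cdot,\xi_j)$. For $i\le2$ and a.e. $t\ge T_0$,

$$
g_2^{(i)}(t)-\sum_j\alpha_jg_2^{(i)}(t-jh)=\varphi^{(i)}(t).
$$

With $g_2^{(i)}$ extended by zero to $t<0$, the left side is $O(\mathcal E(0))$ in $L^2(0,T_0)$. Since $1/A$ is bounded for $\operatorname{Re}s\ge-\gamma$, the Laplace transform argument of Step 1 gives

$$
|g_2|_l\le C(\mathcal E(0)+|\varphi|_l).
$$

For (5), $\varphi=\eta y$. This bounds $g_2$, and (10) applied to $u_2$ then bounds $g_3$. For (6), $g_3=\eta y$, and (10) applied to $u_3$ bounds $\varphi$. This proves (15).

*Step 3: conclusion.* By (2) and (13), $|\dot y|_{l-1}\le C(\mathcal E(0)+|g|_{l-1})$ for $l=1,2$. Together with (15), this gives $Z_l\le C(\mathcal E(0)+Z_{l-1})$. By (14),

$$
Z_2\le C\mathcal E(0)+C\varepsilon Z_2,
$$

so $Z_2\le C\mathcal E(0)$ for small $\varepsilon$. Now (13) and the inequality $\sup_te^{\gamma t}|y|\le C(|y(0)|+|y|_1)$ give

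$$
\mathcal E(t)\le Ce^{-\gamma t}\mathcal E(0)\quad\text{on }[0,T].
$$

If $\mathcal E(0)$ is small enough, $\mathcal E$ therefore never reaches $\varepsilon$. Proposition 1 then continues the solution for all time. ∎

### C. Existence of the tuning parameters

**Lemma 2.** *Let $k\ge3$ be an integer, $a=k^2+k-1$ and $n=\lceil1260k^2e^k\rceil$. There is a function $Q(s)=\sum_{j=1}^nq_j(s+a)^{-j}$, with real $q_j$, such that $s+e^{-s}Q(s)\ne0$ for $\operatorname{Re}s\ge2-k$.*

*Proof.* We build a zero-free function $D=s+e^{-s}F$ and then approximate $F$. Let $H=\{\operatorname{Re}s\ge-k\}$ and

$$
W(s)=\Big(1+\frac s{k^2}\Big)^{-2k},\qquad U(s)=\int_0^\infty\frac{e^{-s-t}W(s+t)}{s+t}\,dt,\qquad D(s)=se^{U(s)},
$$

where $U$ is defined off the half-line $(-\infty,0]$. The function $D'/D=(1-e^{-s}W)/s$ is regular at $0$. Hence $D$ extends to a zero-free holomorphic function on $\operatorname{Re}s>-k^2$, real on the real axis. Set $F=e^s(D-s)$.

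On $H$ we have $|W|\le16$, and $|W|$ decreases along horizontal rays. It follows that $|U|\le16e^k$ when $|\operatorname{Im}s|\ge1$. Also $|D'/D|\le17e^k$ on $H$, by the maximum principle when $|s|\le1$. Moving vertically by at most $1$, we obtain

$$
\big|\log|D(s)|\big|\le\Lambda:=35e^k\qquad(s\in H,\ |s|\le4k^2). \tag{16}
$$

For $s\in H$ with $|s|\ge4k^2$, we have $|W(s)|\le9^{-k}(4k^2/|s|)^2$, and $|s+t|\ge|s|/2$ for $t\ge0$. Thus $|U|\le2|e^{-s}W|/|s|\le1$, and

$$
|D(s)|\ge\frac{|s|}e>1,\qquad |F(s)|\le4|W(s)|\le\frac{64k^49^{-k}}{|s|^2}. \tag{17}
$$

Let $s_*=k^2-k+1$, and let $P$ be the Taylor polynomial of degree $n-1$ of $(s+a)^nF(s)$ at $s_*$. Define

$$
Q(s)=\frac{P(s)}{(s+a)^n},\qquad \zeta(s)=\frac{s-s_*}{s+a}.
$$

Note that $|s+a|^2-|s-s_*|^2=4k^2(\operatorname{Re}s+k-1)$. So $|\zeta|^n\le1$ for $\operatorname{Re}s\ge2-k$, and $|\zeta|^{-n}\le1$ for $\operatorname{Re}s=-k$. If moreover $|s|\le4k^2$, then $|s+a|$ and $|s-s_*|$ are at most $6k^2$, and both bounds improve to

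$$
\Big(1-\frac1{9k^2}\Big)^{n/2}\le e^{-2\Lambda}.
$$

The function $(F-Q)\zeta^{-n}=F\zeta^{-n}-P/(s-s_*)^n$ is holomorphic on $H$ and is $O(1/|s|)$. We represent it by Cauchy's formula on $\partial H$. The rational term contributes nothing, as one sees by closing the contour to the left. Hence, for $\operatorname{Re}s\ge2-k$,

$$
|F(s)-Q(s)|\le\frac{|\zeta(s)|^n}{4\pi}\int_{\mathbb R}\big|F\zeta^{-n}\big|(-k+i\omega)\,d\omega .
$$

Where $|-k+i\omega|\le4k^2$, we have $|F|\le e^\Lambda$ by (16). This part of the integral is at most $8k^2e^{-\Lambda}\le8k^29^{-k}$. Elsewhere $|\omega|\ge3k^2$, and by (17) that part is at most $43k^29^{-k}$. Consequently

$$
|s+e^{-s}Q(s)-D(s)|\le5k^29^{-k}e^{k-2}|\zeta(s)|^n\le|\zeta(s)|^n<|D(s)| .
$$

The last inequality follows from (16) if $|s|\le4k^2$, and from (17) otherwise. ∎

*Proof of Theorem 1.* Let $i=3$ for (5) and $i=2$ for (6). Apply Lemma 2 with $k=\lceil\gamma\tau_i\rceil+2$. This gives the stated bound on $n$. For $0<\kappa\le1$, define the gains by

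$$
\alpha(X)=1-\sum_{j=1}^n\alpha_jX^j=(1-e^{-\kappa a}X)^n,\qquad 
\beta(X)=\sum_{j=1}^n\beta_jX^j=X\sum_{j=1}^nq_j\kappa^j(1-e^{-\kappa a}X)^{n-j}.
$$

For $\operatorname{Re}s\ge2-k$ we have $|1-e^{-\kappa(s+a)}|\ge1-e^{-\kappa}\ge\kappa/2$. On this half-plane, the function

$$
Q_\kappa(s)=\frac{\beta(e^{-\kappa s})}{\alpha(e^{-\kappa s})}=e^{-\kappa s}\sum_{j=1}^nq_j\Big(\frac\kappa{1-e^{-\kappa(s+a)}}\Big)^j
$$

is therefore bounded uniformly in $\kappa$. It tends to $Q$ locally uniformly as $\kappa\to0$. We can thus fix $\kappa<\tau/(n\tau_i)$ such that $D_\kappa(s)=s+e^{-s}Q_\kappa(s)$ satisfies $|D_\kappa(s)|\ge c(1+|s|)$ there, with $c>0$.

Take $h=\kappa\tau_i$. Then $A(s)=\alpha(e^{-hs})$, and $|A|\ge(\kappa/2)^n$ for $\operatorname{Re}s\ge-\gamma$. From (11),

$$
\Delta=\frac{A\,D_\kappa(\tau_3s)}{\tau_3}-\eta\theta_2e^{-s\tau_2}\quad\text{for (5)},\qquad 
\Delta=A\Big(\frac{D_\kappa(\tau_2s)}{\tau_2}-\eta\theta_3e^{-s\tau_3}\Big)\quad\text{for (6)}.
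$$

So (12) holds for small $\eta>0$, and Proposition 2 applies. ∎

## V. Upper bounds on the decay rate

**Lemma 3.** *If a law (4) has decay rate $\gamma$, then $\Delta(s)\neq0$ for $\operatorname{Re}s>-\gamma$.*

*Proof.* A zero $s_0$ with $\operatorname{Re}s_0>-\gamma$ gives a smooth nonzero solution of the linearized system, proportional to $e^{s_0t}$. Its real or its imaginary part, which we call $(\tilde u,\tilde y)$, is not $O(e^{-\gamma t})$ in the uniform norm.

The datum $\varepsilon(\tilde u,\tilde y)(0)$ satisfies the compatibility conditions up to $O(\varepsilon^2)$. Near the inflow end of each $u_i$, add an affine function, cut off away from the points where that $u_i$ is measured. Choose first its value, to satisfy the condition of order zero, and then its slope, to satisfy the condition of order one. This is possible because $c_i\ne0$. We obtain a compatible datum, with a correction of size $O(\varepsilon^2)$ in $H^2$.

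By Definition 1, the corresponding solutions divided by $\varepsilon$ are bounded by $Ce^{-\gamma t}$ in $H^2\times\mathbb R$. By (2) and (8), they are uniformly Lipschitz. As $\varepsilon\to0$, a subsequence converges locally uniformly to a Lipschitz solution of the linearized system with datum $(\tilde u,\tilde y)(0)$.

Such a solution is unique, by the method of characteristics and the positivity of the delays. Hence $(\tilde u,\tilde y)=O(e^{-\gamma t})$, a contradiction. ∎

We use two classical results.

- **Pólya–Szegő** [18, Part III, Problem 206.2]. A sum $\sum_{j=1}^nb_je^{-t_js}\not\equiv0$ with $t_j\in[0,T]$ has at most $n-1+T\ell/(2\pi)$ zeros in a horizontal strip of height $\ell$.
- **Schottky** [19, Chapter XII]. There is an absolute constant $C_S$ with the following property. If a holomorphic function on a disc omits $0$ and $1$ and has modulus at most $1$ at the center, then it is bounded by $C_S$ on the concentric disc of half the radius.

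The point of the next lemma is that its bound does not involve the number of terms of $A$.

**Lemma 4.** *Let $A=1+\sum_ja_je^{-h_js}$ be a finite sum with $h_j>0$. Let $B=\sum_{j=1}^nb_je^{-t_js}$ with $0<\tau\le t_j\le T$. Suppose that $\Delta=sA+B$ has no zero in $\operatorname{Re}s>-\gamma$, where $\gamma>0$. Then:*

1. *for each $x>-\gamma$, both $|A|$ and $|\Delta|/(1+|s|)$ are bounded away from zero on $\operatorname{Re}s\ge x$;*
2. *$e^{\gamma\tau}\le C(1+\gamma\tau)(n+T/\tau)$, with an absolute constant $C$.*

*Proof of 1.* Suppose that $A(s_l)\to0$ with $\operatorname{Re}s_l\ge x$. The real parts are bounded, since $A\to1$ as $\operatorname{Re}s\to\infty$. As $A$ is almost periodic in $\operatorname{Im}s$, we may assume that $\omega_l=\operatorname{Im}s_l\to\infty$.

Along a subsequence, $\operatorname{Re}s_l\to x_0$ and all the $e^{-ih_j\omega_l}$ converge. Then $\Delta(s+i\omega_l)/(i\omega_l)$ converges locally uniformly to an exponential sum with constant term $1$ that vanishes at $x_0>-\gamma$. This contradicts Hurwitz's theorem. The bound on $\Delta$ follows, because $B$ is bounded on $\operatorname{Re}s\ge x$.

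*Proof of 2.* Rescale so that $\tau=1$. Fix an absolute constant $r\ge1$ with $64\pi C_Se^{-r}\le1/2$. We may assume that $\gamma\ge12r$. Put $x=4r-\gamma$, so that $x\le-8r$.

In $\operatorname{Re}s>-\gamma$, the function

$$
f=\frac{\Delta}{sA}=1+\frac B{sA}
$$

has no zero, and its only pole is a simple one at $0$. Let $\psi=f'/f$. By part 1, both $f-1$ and $\psi$ are $O(e^{-\operatorname{Re}s}/|s|)$ as $|s|\to\infty$ in $\operatorname{Re}s\ge x$. In particular $M=\sup_{\operatorname{Re}s=x}|\psi|$ is finite.

The function $\psi(s)e^{s-x}s/(s-2x)$ is holomorphic on $\operatorname{Re}s\ge x$ and tends to zero at infinity. The maximum principle gives

$$
|\psi(s)|\le Me^{x-\operatorname{Re}s}\Big|1-\frac{2x}s\Big|,\qquad\operatorname{Re}s\ge x. \tag{18}
$$

Since $\psi$ has residue $-1$ at $0$, letting $s\to0$ gives

$$
e^{|x|}\le2|x|M. \tag{19}
$$

It remains to bound $M$. Take $s_1$ with $\operatorname{Re}s_1=x$, and let $s_0=s_1+r$. The open disc $\Omega$ of center $s_0$ and radius $4r$ lies in $-\gamma<\operatorname{Re}s<0$.

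Consider the ray from $s_0$ in the direction $1+i$ if $\operatorname{Im}s_0\ge0$, and $1-i$ otherwise. On this ray $|s|\ge|x+r|/\sqrt2\ge|x|/2$, so (18) gives $|\psi|\le5Me^{x-\operatorname{Re}s}$. Integrating along the ray, we find a holomorphic logarithm $\phi$ of $f$ on $\Omega$ with

$$
|\phi(s_0)|\le5\sqrt2\,Me^{-r}\le8Me^{-r}.
$$

Now $\phi(s)\in2\pi i\mathbb Z$ exactly when $B(s)=0$. We have $B\not\equiv0$, since $B(0)=\Delta(0)\ne0$. So $B$ has fewer than $n+2rT$ zeros in $\Omega$.

Let $J=\lceil n+2rT+|\phi(s_0)|\rceil$. There are then integers $j_\pm\in\{J+1,\dots,2J\}$ such that $\phi$ omits both $2\pi ij_+$ and $-2\pi ij_-$. The function

$$
\Phi=\frac{\phi/(2\pi i)+j_-}{j_++j_-}
$$

omits $0$ and $1$ on $\Omega$, and $|\Phi(s_0)|\le1$. Schottky's theorem and Cauchy's inequality give $|\Phi'(s_1)|\le C_S/r\le C_S$. Therefore

$$
|\psi(s_1)|\le8\pi C_SJ\le8\pi C_S(n+2rT+1)+\frac M2 .
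$$

Taking the supremum over $s_1$, we get $M\le16\pi C_S(n+2rT+1)$. With (19) and $|x|=\gamma-4r$, this proves part 2. ∎

*Proof of Theorem 2.* By Lemma 3, $\Delta$ has no zero in $\operatorname{Re}s>-\gamma$. In particular $b\ne0$, since otherwise $\Delta(0)=0$. We count the terms of $B$ in (11).

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and write

$$
K(s)=K_Y(s)+\mathbf d\,\mathbf e_2^\top e^{-s(\tau_2+\tau_4)},
$$

where $\mathbf d$ is the derivative of $G$ at $0$ in its last argument. The vector $b$ and the columns of $K_Y(s)$ lie in the range $V$ of $\partial_YG(0)$. Each column of $K_Y$ involves at most $N+1$ exponentials.

Choose an invertible matrix $\Pi$ with $\Pi b=\mathbf e_1$ and $\Pi V\subset\operatorname{span}(\mathbf e_1,\dots,\mathbf e_m)$. In the first $m$ rows of $\Pi(I-K)$, each entry has at most $N+3$ terms. In the other rows, each entry has at most two.

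Multiply the last three rows of $\mathcal M$ by $\Pi$ and expand along the first column. Up to a constant factor, $B$ is the determinant formed by $\Theta^\top$ and rows 2 and 3 of $\Pi(I-K)$. It therefore has at most $24(N+3)^{m-1}$ terms.

Every term contains a factor from $\Theta$, so its delay is at least $\tau$. The delays in the three columns are at most $\tau_1$, $\tau_2+\tau_4$ and $\tau_3$, so its delay is at most $\bar\tau$. Lemma 4 concludes the proof. ∎

*Proof of Theorem 3.* In (7), the coefficient of $y$ inside the bracket is $4/(\theta_3\tau_3)$. Hence $A=1+e^{-2-s\tau_3}$. With $s\tau_3=2\mu-2$,

$$
\tau_3\Delta(s)=s\tau_3+(s\tau_3+4)e^{-2-s\tau_3}=4e^{-\mu}(\mu\cosh\mu-\sinh\mu).
$$

If $\mu\ne0$ is a zero, then $f(t)=\sinh\mu t$ satisfies $f''=\mu^2f$, $f(0)=0$ and $f'(1)=f(1)$. Therefore

$$
\mu^2\int_0^1|f|^2=|f(1)|^2-\int_0^1|f'|^2\le0,
$$

and $\mu$ is imaginary. So all the zeros of $\Delta$ lie on $\operatorname{Re}s=-2/\tau_3$. Thus (12) holds for $\gamma<2/\tau_3$, and Proposition 2 gives the first assertion.

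Now let a law with $G_1=G_2=0$ have decay rate $\gamma$. Then

$$
\Delta=sA-b_3\theta_3e^{-s\tau_3},\qquad A=1-K_{33}, \tag{20}
$$

and the delays in $A$ are at most $\tau_3$. By Lemmas 3 and 4, $A$ and $\Delta$ do not vanish on $(-\gamma,\infty)$. They are positive for large real $s$, hence on all of this interval.

Fix $x\in(-\gamma,0)$ and let $f$ be $A$ or $\Delta$. By part 1 of Lemma 4, the function

$$
R(s)=e^{-\tau_3s}\,\frac{f(x-s)}{f(x+s)}
$$

is holomorphic and bounded on $\operatorname{Re}s\ge0$. It has modulus one on the imaginary axis, so $|R|\le1$ by the Phragmén–Lindelöf principle. As $R(0)=1$, we get $R'(0)\le0$, that is,

$$
\frac{f'(x)}{f(x)}\ge-\frac{\tau_3}2 .
$$

Using this for $\Delta$, then (20), and then the same inequality for $A$, we obtain

$$
0<\big(e^{\tau_3x}\Delta(x)\big)'=\big(xe^{\tau_3x}A(x)\big)'\le e^{\tau_3x}A(x)\Big(1+\frac{\tau_3x}2\Big).
$$

Thus $x>-2/\tau_3$ for every $x\in(-\gamma,0)$, and $\gamma\le2/\tau_3$. ∎

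## VI. Conclusions

Among static pointwise laws, two controls are necessary and sufficient to stabilize an ARZ shock locally in $H^2$ at an arbitrary exponential rate. The number of detectors must then grow exponentially with the rate, and for two controls under (3) the exponent is exactly $\tau$. With the outlet alone, the explicit law (7) is optimal.

Two questions remain open. For three controls under (3), we only know that $\tau\gamma_3(N)/\log N$ lies asymptotically between $1$ and $2$. In addition, the laws (5) and (6) use equally spaced detectors and a constant inlet velocity. We have not estimated their basin of attraction, which depends on $\gamma$, and we claim no robustness to errors in these two requirements.
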